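# A short proof of the convergence rates of penalized estimators in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Florens, Johannes and Van Bellegem (2011) on the Sobolev-penalized estimator of a nonparametric instrumental regression with an estimated operator. The regression function is assumed to lie in the Sobolev space of the penalty, and the operator to be bounded below by a Sobolev norm of negative order. The proof consists of completing a square and writing three inequalities. It uses no spectral calculus and no auxiliary regularized solution, and it bounds the error for every sample. The mean square rate follows under a moment condition that is implied by the original one. For general estimators of the operator and of the right-hand side, the order of that moment cannot be lowered. The same square also gives the rates of those authors in the nonidentified model, under their source condition.

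*Keywords:* Instrumental variable, Tikhonov regularization, Estimated operator, Sobolev penalty, Source condition

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Nonparametric instrumental regression relates a response $Y$ to endogenous regressors $Z$, with the help of instruments $W$, through the model

$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0. \tag{1.1}$$

Conditioning on $W$ gives a linear equation $T\varphi=r$, in which both $T$ and $r$ must be estimated. This equation is in general ill-posed and may have several solutions; see Newey and Powell (2003), Hall and Horowitz (2005) and Darolles, Fan, Florens, and Renault (2011).

Given estimators $\hat T$ and $\hat r$, Florens, Johannes, and Van Bellegem (2011), henceforth FJV, study the minimizer of

$$J(\phi)=\|\hat T\phi-\hat r\|^2+\alpha\|\phi\|_p^2, \tag{1.2}$$

where $\|\cdot\|_p$ is the Sobolev norm of order $p$. Their main result is their Theorem 3.3.[^1] It assumes that $\|\varphi\|_p<\infty$, that $\|Tg\|$ is equivalent to $\|g\|_{-a}$, and that the fourth moments of $\|\hat r-r\|$ and $\|\hat T-T\|$ are at most constant multiples of their squared second moments. If $\alpha$ is proportional to

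$$\rho=\mathbb E\|\hat r-r\|^2+\mathbb E\|\hat T-T\|^2,$$

then the mean square error in the norm of order $s\in[-a,p]$ is $O(\rho^{(p-s)/(p+a)})$.

For a known operator and deterministic noise, such rates go back to Natterer (1984). Cheng and Yamamoto (2000) obtain rates from the minimizing property of the estimator, and a short proof of that kind is given by Egger and Hofmann (2018, Theorems 1.1 and 1.2). That proof is the closest to ours. Deterministic errors in the operator are treated by Tautenhahn (2008) and Lu, Pereverzev, Shao, and Tautenhahn (2010). In econometrics, Chen and Pouzo (2012) and Bennett et al. (2023) use the minimizing property to analyse related estimators.

The purpose of this paper is to shorten the proof of the theorem of FJV. We proceed in three steps.

(A) Under the assumptions above, we bound the error for every sample and deduce the theorem in full. Only the lower bound on $T$ is used, and moments of order $2+2\theta\leqslant4$ suffice, where $\theta=(p-s)/(p+a)$.

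(B) For $s<p$, we show that the order $2+2\theta$ cannot be lowered when $\hat T$ and $\hat r$ are allowed to be arbitrary, as they are in FJV.

(C) When $T$ need not be injective and the minimal norm solution satisfies a source condition, we derive the other main result of FJV, their Theorem 4.1, from the same identity.

Section 2 fixes the notation. Steps (A) and (B) are stated in Section 3 and step (C) in Section 4. Section 5 compares the argument with earlier ones. The appendix contains all proofs and uses no result of FJV.

[^1]: We follow the numbering of the working paper dated August 18, 2009. In the last display of its Theorem 3.3 the estimator carries the superscript $s$. This is a misprint for $p$, since the hypotheses and the proof concern the penalty of order $p$.

## 2 The penalized estimator

### 2.1 Operators and Sobolev norms

Let $L^2_Z$ and $L^2_W$ be the real Lebesgue $L^2$ spaces on the unit cubes in which $Z$ and $W$ take their values. Write $f_W$ for the density of $W$, and set

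$$Tg=\mathbb E(g(Z)|W=\cdot)f_W,\qquad r=\mathbb E(Y|W=\cdot)f_W .$$

We assume that $T:L^2_Z\to L^2_W$ is bounded and that (1.1) holds with $\varphi\in L^2_Z$. Then $r=T\varphi$, so every least squares solution of this equation is an exact solution.

Fix an orthonormal basis $(e_k)_{k\geqslant1}$ of $L^2_Z$ and weights $\omega_k\geqslant1$. For $s\in\mathbb R$ and $g\in L^2_Z$, put

$$\|g\|_s^2=\sum_{k\geqslant1}\omega_k^{2s}\langle g,e_k\rangle^2 .$$

For $p\geqslant0$, the functions with $\|g\|_p<\infty$ form a Hilbert space $H^p$, on which $\|g\|\leqslant\|g\|_p$. The Sobolev spaces of FJV correspond to $e_k(x)=\sqrt2\sin(\pi(k-1/2)x)$ and $\omega_k=k$. General weights also cover multivariate $Z$.

### 2.2 Estimation errors

Let $\hat r$ be a random element of $L^2_W$ and $\hat T$ a random bounded operator from $L^2_Z$ to $L^2_W$. They may be dependent. We write

$$\delta=\|\hat r-r\|,\qquad \varepsilon=\|\hat T-T\|,\qquad \eta^2=\delta^2+\varepsilon^2,\qquad \rho=\mathbb E\eta^2,$$

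where $\varepsilon$ is the usual operator norm, and we assume $0<\rho<\infty$. For $p\geqslant0$ and $\alpha>0$, the estimator $\hat\varphi$ is the minimizer of (1.2) over $H^p$. It exists and is unique by Lemma A.1.

## 3 Convergence with a Sobolev penalty in the identified case

### 3.1 The rate of convergence

We need one half of the adaptation condition of FJV (their Assumption 3.1). It makes $T$ injective, so that $\varphi$ is identified and coincides with the minimal norm solution.

**Assumption 3.1.** *There are constants $a>0$ and $d>0$ such that $d\|g\|_{-a}\leqslant\|Tg\|$ for all $g\in L^2_Z$.*

**Theorem 3.1.** *Let Assumption 3.1 hold and let $r=T\varphi$ with $\varphi\in H^p$, $p>0$. Let $-a\leqslant s\leqslant p$ and $\theta=(p-s)/(p+a)$. For every $\alpha>0$ and every realization of $(\hat T,\hat r)$,*

$$\|\hat\varphi-\varphi\|_s^2\leqslant(1+d^{-2})\,(1+\|\varphi\|_p^2)\,(\alpha+\varepsilon^2)^{\theta}\,(1+\eta^2/\alpha). \tag{3.1}$$

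*If $\alpha=C\rho$ for a constant $C>0$, then*

$$\mathbb E\|\hat\varphi-\varphi\|_s^2=O\big(\rho^{\frac{p-s}{p+a}}\big) \tag{3.2}$$

*under any one of the following conditions, in which $K$, $C_1$ and $C_2$ are constants:*

*(a) $\mathbb E\eta^{2+2\theta}\leqslant K\rho^{1+\theta}$;*

*(b) $\mathbb E\delta^4\leqslant C_1(\mathbb E\delta^2)^2$ and $\mathbb E\varepsilon^4\leqslant C_2(\mathbb E\varepsilon^2)^2$;*

*(c) $\hat T=T$.*

**Remark 3.1.** **(i)** Case (b) gives Theorem 3.3 of FJV, and case (c) gives their Theorem 3.2.

**(ii)** Case (c) also gives their Theorem 3.1, in which $T$ is compact and injective and the penalty is $\|(T^\star T)^{-\beta/2}\phi\|^2$. Take for $e_k$ the eigenfunctions of $T^\star T$, with eigenvalues $\lambda_1^2\geqslant\lambda_2^2\geqslant\dots$, and take $\omega_k=\lambda_1/\lambda_k$ and $(a,p,s)=(1,\beta,0)$. A constant factor in the penalty is absorbed by $C$.

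**(iii)** The equality $r=T\varphi$ follows from (1.1) and is used by FJV as well. The existence of a least squares solution would not be enough. To see this, let $\omega_k=k$, let $(u_k)_{k\geqslant0}$ be orthonormal in $L^2_W$, and take $Te_k=k^{-a}u_k$ and $\hat r=r=u_0$. The least squares solution is $0$. Let $\hat Tg=Tg+\varepsilon\langle g,e_j\rangle u_0$ with $\varepsilon=j^{-a-p}$, and let $\alpha=\rho=\varepsilon^2$. Then $\hat\varphi=\varepsilon(2j^{-2a}+\varepsilon^2)^{-1}e_j$. Hence $\|\hat\varphi\|_s^2\geqslant j^{2a}\rho^\theta/9$, which is not $O(\rho^\theta)$ as $j\to\infty$.

### 3.2 The order of the moment condition

For $s<p$, the next result shows that condition (a) cannot be replaced by its analogue of lower order. The estimators in it are built for this purpose, so it says nothing about particular kernel or series estimators.

**Proposition 3.1.** *Let $T$, $\varphi$, $s$ and $\theta$ be as in Theorem 3.1, with $s<p$. Let $C>0$ and $1\leqslant\kappa<1+\theta$. There is a family of random pairs $(\hat T,\hat r)$ along which $\rho\to0$ and $\mathbb E\eta^{2\kappa}=O(\rho^\kappa)$, while the estimator with $\alpha=C\rho$ satisfies*

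$$\rho^{-\theta}\,\mathbb E\|\hat\varphi-\varphi\|_s^2\to\infty .$$

## 4 Convergence in the nonidentified case

We now drop Assumption 3.1. Fix $p\geqslant0$. In this section and in its proofs, $T$ and $\hat T$ are restricted to $H^p$ and adjoints refer to the inner product of $H^p$. The restriction of $\hat T-T$ still has norm at most $\varepsilon$. The target is the solution $\varphi^+$ of $T\phi=r$ with the smallest $H^p$ norm.

**Theorem 4.1.** *Suppose that $\varphi^+$ exists and that $\varphi^+=(T^\star T)^{\beta/2}\psi$ for some $\psi\in H^p$ and $\beta\geqslant0$. Put $b=\min(\beta,2)$. For every $\alpha>0$ and every realization of $(\hat T,\hat r)$,*

$$\|\hat\varphi-\varphi^+\|_p\leqslant(1+\|\varphi^+\|_p^2)^{1/2}\,\frac{\eta}{\sqrt\alpha}+\|T\|^{\beta-b}\|\psi\|_p\,\alpha^{b/2}. \tag{4.1}$$

*If $\alpha=C\rho^{1/(1+b)}$ for a constant $C>0$, then*

$$\mathbb E\|\hat\varphi-\varphi^+\|_p^2=O\big(\rho^{\frac{b}{1+b}}\big).$$

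**Remark 4.1.** **(i)** This gives Theorem 4.1 of FJV without its fourth moment hypothesis. The choice $p=0$ gives their Theorems 2.1 and 2.2.

**(ii)** Only the proof is offered as a contribution here. Up to constants, (4.1) follows from known resolvent estimates; see Hämarik, Kangro, Kindermann, and Raik (2018, Section 2). A risk bound that requires only second moments is given by Babii and Florens (2018, Theorem 1).

## 5 Discussion

FJV prove their Theorem 3.3 by changing variables with a power of a differential operator and splitting the error at an auxiliary regularized solution. They then use four operator identities, spectral bounds on the regularized inverse, a fourth moment bound on the error of the estimator, and an interpolation lemma for random functions. The proof below replaces all of this by Lemma A.1 and the three inequalities (A.3)–(A.5).

The argument of Egger and Hofmann (2018) is much closer. It covers nonlinear operators, but assumes a known operator and a deterministic noise bound, so it does not contain the theorem of FJV. It bounds the residual and the norm of the estimator separately, and turns each into a bound on the error by a triangle inequality. The two bounds are then joined by the multiplicative interpolation inequality, which rests on Hölder's inequality. With an estimated operator they are also coupled through the term $(\hat T-T)(\hat\varphi-\varphi)$.

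Our proof is a reduction of that argument, in three respects. First, completing the square bounds the error itself in one quadratic form, so the two separate estimates and their conversions disappear. Second, that form is a sum, so interpolation is needed only in its additive version, which is the scalar inequality $x^\gamma y^{1-\gamma}\leqslant x+y$. Third, taking the free parameter of that version to be the random number $t=\alpha+\varepsilon^2$ absorbs the error in the operator. The ingredients are classical. We know of no earlier proof of the theorem that combines them in this way, nor of a shorter one.

In the nonidentified case, FJV use a three-term decomposition, separate arguments for $\beta\leqslant1$ and $\beta>1$, and a further interpolation lemma. The resolvent approach of Remark 4.1 instead compares the regularized inverses of $T$ and $\hat T$. We need neither, because Lemma A.2, applied at the population solution, leaves only terms that are linear in $\hat T-T$ and $\hat r-r$. That lemma is the duality gap estimate in the tradition of Prager and Synge (1947) and Repin (2000). For Tikhonov regularization it appears in Clason, Kaltenbacher, and Wachsmuth (2016, inequality (3.3)), where it controls discretization errors.

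## A Proofs

We use two elementary inequalities. For $x,y\geqslant0$ and $0\leqslant\gamma\leqslant1$,

$$x^\gamma y^{1-\gamma}\leqslant\max(x,y)\leqslant x+y. \tag{A.1}$$

For $\phi\in H^p$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$\|(\hat T-T)\phi-(\hat r-r)\|^2\leqslant(\varepsilon\|\phi\|_p+\delta)^2\leqslant\eta^2(1+\|\phi\|_p^2). \tag{A.2}$$

Let $Q(g)=\|\hat Tg\|^2+\alpha\|g\|_p^2$ be the quadratic part of $J$.

**Lemma A.1.** *The functional $J$ has a unique minimizer $\hat\varphi$ on $H^p$, and $J(\phi)=J(\hat\varphi)+Q(\phi-\hat\varphi)$ for all $\phi\in H^p$.*

*Proof.* The function $Q^{1/2}$ is an equivalent Hilbert norm on $H^p$. Denote its inner product by $[\cdot,\cdot]$. By the Riesz representation theorem there is $\hat\varphi\in H^p$ with $\langle\hat T\phi,\hat r\rangle=[\phi,\hat\varphi]$ for all $\phi\in H^p$. Thus

$$J(\phi)=Q(\phi)-2[\phi,\hat\varphi]+\|\hat r\|^2=Q(\phi-\hat\varphi)+\|\hat r\|^2-Q(\hat\varphi),$$

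and both claims follow. □

**Proof of Theorem 3.1.** Put $g=\hat\varphi-\varphi$ and $t=\alpha+\varepsilon^2$. Since $r=T\varphi$, Lemma A.1 and (A.2) give

$$Q(g)\leqslant J(\varphi)\leqslant(1+\|\varphi\|_p^2)(\alpha+\eta^2). \tag{A.3}$$

By Assumption 3.1 and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$d^2\|g\|_{-a}^2\leqslant\big(\|\hat Tg\|+\varepsilon\|g\|_p\big)^2\leqslant\Big(1+\frac{\varepsilon^2}{\alpha}\Big)Q(g)=\frac t\alpha\,Q(g). \tag{A.4}$$

Since $s=-a\theta+p(1-\theta)$, we have $t^{1-\theta}\omega_k^{2s}=(\omega_k^{-2a})^\theta(t\omega_k^{2p})^{1-\theta}$. Applying (A.1) to each coefficient, and then using (A.4) and $\alpha\|g\|_p^2\leqslant Q(g)$, we get

$$t^{1-\theta}\|g\|_s^2\leqslant\|g\|_{-a}^2+t\|g\|_p^2\leqslant(d^{-2}+1)\,\frac t\alpha\,Q(g). \tag{A.5}$$

Inserting (A.3) proves (3.1).

It remains to take expectations, with $\alpha=C\rho$. The last two factors of (3.1) have product at most

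$$\alpha^\theta(1+\eta^2/\alpha)^{1+\theta}\leqslant2\alpha^\theta\big\{1+(\eta^2/\alpha)^{1+\theta}\big\}.$$

Under (a), the mean of this is at most $2C^\theta(1+KC^{-1-\theta})\rho^\theta$. Condition (b) implies (a), because $(\eta^2/\rho)^{1+\theta}\leqslant1+\eta^4/\rho^2$ and $\mathbb E\eta^4\leqslant2\max(C_1,C_2)\rho^2$. Under (c), the product equals $\alpha^\theta(1+\delta^2/\alpha)$, whose mean is $C^\theta(1+1/C)\rho^\theta$. □

**Proof of Proposition 3.1.** Fix a unit vector $u\in L^2_W$ and let $0<h\leqslant1/2$. On an event $A$ of probability $h^\kappa$, set

$$\hat Tg=\sqrt h\,\langle g,e_1\rangle u,\qquad\hat r=u.$$

Outside $A$, set $\hat T=T$ and $\hat r=r+\sqrt h\,u$. Then $\eta^2=h$ outside $A$, and on $A$ we have $\eta^2\leqslant B:=(1+\|T\|)^2+(1+\|r\|)^2$. Since $h^\kappa\leqslant h\leqslant1/2$,

$$h/2\leqslant\rho\leqslant(1+B)h,\qquad\mathbb E\eta^{2\kappa}\leqslant(1+B^\kappa)h^\kappa=O(\rho^\kappa).$$

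On $A$ the criterion is $J(\phi)=(\sqrt h\langle\phi,e_1\rangle-1)^2+\alpha\|\phi\|_p^2$, so

$$\hat\varphi=\frac{\sqrt h}{h+\alpha\omega_1^{2p}}\,e_1 .$$

As $\alpha\leqslant C(1+B)h$, there is $c>0$ such that $\|\hat\varphi-\varphi\|_s^2\geqslant c/h$ on $A$ for all small $h$. The risk is therefore at least $c\,h^{\kappa-1}$. Since $\kappa-1<\theta$, the result follows on letting $h\to0$. □

For the last theorem we shift both squares in $J$.

**Lemma A.2.** *For all $\phi\in H^p$ and $v\in L^2_W$,*

$$Q(\phi-\hat\varphi)\leqslant\|\hat T\phi-\hat r+\alpha v\|^2+\alpha\|\phi-\hat T^\star v\|_p^2 .$$

*Proof.* Call the right-hand side $J_v(\phi)$. When it is expanded, the terms $2\alpha\langle\hat T\phi,v\rangle$ and $-2\alpha\langle\phi,\hat T^\star v\rangle_p$ cancel, so $J_v-J$ does not depend on $\phi$. By Lemma A.1, $Q(\phi-\hat\varphi)=J_v(\phi)-J_v(\hat\varphi)\leqslant J_v(\phi)$. □

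**Proof of Theorem 4.1.** Put

$$w=(\alpha I+T^\star T)^{-1}\varphi^+,\qquad v=Tw,\qquad\varphi_\alpha=T^\star v .$$

Then $\varphi^+=\varphi_\alpha+\alpha w$. Applying $T$ to this equality, and separately taking its squared norm, gives

$$\alpha v=r-T\varphi_\alpha,\qquad\|\varphi^+\|_p^2=\|\varphi_\alpha\|_p^2+2\alpha\|v\|^2+\alpha^2\|w\|_p^2 .$$

Hence Lemma A.2 with $\phi=\varphi_\alpha$, followed by (A.2), yields

$$\begin{aligned}\alpha\|\hat\varphi-\varphi_\alpha\|_p^2&\leqslant\|(\hat T-T)\varphi_\alpha-(\hat r-r)\|^2+\alpha\|(T-\hat T)^\star v\|_p^2\\&\leqslant\eta^2\big(1+\|\varphi_\alpha\|_p^2+\alpha\|v\|^2\big)\leqslant\eta^2\big(1+\|\varphi^+\|_p^2\big).\end{aligned}$$

For the bias, (A.1) gives $\lambda^{b/2}\alpha^{1-b/2}\leqslant\lambda+\alpha$ for $\lambda\geqslant0$. The source condition and the spectral theorem for $T^\star T$ then give

$$\|\varphi^+-\varphi_\alpha\|_p=\alpha\|w\|_p\leqslant\|\psi\|_p\sup_{0\leqslant\lambda\leqslant\|T\|^2}\frac{\alpha\lambda^{\beta/2}}{\alpha+\lambda}\leqslant\|T\|^{\beta-b}\|\psi\|_p\,\alpha^{b/2}.$$

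The triangle inequality proves (4.1). Squaring and taking expectations gives a risk of order $\rho/\alpha+\alpha^b$, which is $O(\rho^{b/(1+b)})$ for the stated $\alpha$. □
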